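# One ReLU Network for All Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a deep ReLU network can be designed without knowing how its weights will be quantized. For every Hölder function we construct a single network, of prescribed width $W$ and depth $L\le \mathrm{poly}(W)$, with the following property. Apply to its weights an arbitrary map that fixes zero and moves no number by more than $2^{-b-1}$. For every $b$ and every such map, the result obeys a three-regime error bound of the form that Ou, Schenkel, and Bölcskei obtained for networks tailored to the base-2 grid of precision $b$. In particular, it attains the memory-optimal rate for $\log(W)/L\lesssim b\lesssim L\log W$, and the error caused by coarse rounding decays exponentially in the depth. The network achieves this by measuring its own quantization errors and correcting for them. Consequently, the three-regime bound holds for every sufficiently dense weight set containing zero, and the bit planes of one network form a rate-optimal embedded code. It is essential that all layers share the quantizer: otherwise an error of $2^{-b-1}$ persists at every depth.

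## 1 Introduction

We study function approximation by ReLU networks whose weights are quantized after the network has been chosen, by a rule the designer does not know. Ou, Schenkel, and Bölcskei [1] considered Lipschitz functions on $[0,1]$ and networks of width $W$ and depth $L$ with bounded weights in $2^{-b}\mathbb Z$. As $b$ grows, the minimax error is first exponentially small in $Lb$, then of the memory-optimal order $(W^2Lb)^{-1}$, and finally levels out. In the first two regimes their network is redesigned for each $b$ and relies on exact identities between dyadic numbers. Their only estimate that applies to arbitrary quantizers is the perturbation bound $L(W+1)^L2^{-b}$ [1, Lemma 3.2], which is vacuous for $b\le L\log W$.

It is therefore natural to ask whether the quantizer has to be known. Our main result, Theorem 6.1, says that it does not. For every function $f$ of smoothness $s$ on $[0,1]^d$ there is one network $\Phi$ such that
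$$
\|f-R(q(\Phi))\|_\infty\le C\max\bigl\{2^{-cLb},\ (W^2Lb)^{-s/d},\ (W^2L^2\log W)^{-s/d}\bigr\}\tag{1}
$$
for all $b\in\mathbb N$ and all maps $q$ with $q(0)=0$ and $|q(t)-t|\le 2^{-b-1}$. The map need not be uniform, symmetric, or monotone, and an adversary may choose it after seeing $\Phi$. For $b=1$ it may alter every nonzero weight by $1/4$. Up to the constants $c$ and $C$, the bound cannot be improved even when the quantizer is known.

Earlier constructions with low-precision weights, such as [1, 3, 4, 5], take the weight alphabet as given. For real weights, the last term in (1) was obtained in [1] for $d=s=1$ and by Nagler [2] for all $d$ and $s$. Networks that serve several quantizers or bit widths have been trained empirically [6, 7], but we know of no previous rate-optimal guarantee for them.

The proof rests on three technical contributions. The first is a progressive and noise-tolerant way of storing $f$ in a network. It combines a multiscale piecewise polynomial expansion, classical in approximation theory [8] and used for networks in [9], with bit extraction [10, 11] from a Cantor set [1, 12] and the median technique of [13]. We arrange the digits so that destroying the late ones costs only the fine scales.

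The second is the cancellation of mismatch. In general $q(-1)\ne-q(1)$, so the quantized network cannot subtract. We restore subtraction to inverse polynomial accuracy at a constant factor in width and depth.

The third is self-calibration. Quantization multiplies all signals by an unknown gain that is exponential in the depth, and it may round any small weight to zero. The network finds a small weight that has survived, measures the gain of its own output stage, and divides by it. The idea is borrowed from analog-to-digital conversion, where exponential accuracy is possible with imperfect comparators [14] and with an imprecisely known gain [15].

We assume throughout that the depth is at most polynomial in the width, which the upper bounds in [1, 2] do not require. As in [1], only weights and biases are quantized, and the best constant $c$ in (1) is not determined.

*Notation.* Logarithms are to base 2, and $\rho(t)=\max\{t,0\}$ acts entrywise. We fix $d\in\mathbb N$, $s>0$, and $\nu\ge1$. All constants, including those in $O(\cdot)$, depend on $d,s,\nu$ only.

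### 1.1 Key concepts and organization

Let $H^s$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by 1, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1.

**Definition 1.1.** A network $\Phi$ is a finite sequence of affine maps, the first defined on $\mathbb R^d$ and the last real-valued. Its realization $R(\Phi)$ is their composition, with $\rho$ applied between consecutive maps. The depth is the number of maps, the width is the largest dimension, and the weights are all matrix entries and biases. We write $\mathcal N(W,L,1)$ for the networks of width at most $W$ and depth at most $L$ with weights in $[-1,1]$, and $\mathcal R_{\mathbb A}(W,L)$ for the realizations of networks of that size with weights in $\mathbb A$.

Following [1], we put $\mathbb Q_b^a=(-2^{a+1},2^{a+1})\cap2^{-b}\mathbb Z$ and $\mathcal A_\infty(\mathcal F,\mathcal G)=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_\infty$, with the norm taken on $[0,1]^d$.

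**Definition 1.2.** For $b\in\mathbb N$, the set $\mathcal Q_b$ of quantizers of precision $b$ consists of all maps $q:[-1,1]\to\mathbb R$ with
$$q(0)=0,\qquad |q(t)-t|\le2^{-b-1}\quad\text{for all }t.$$
The network $q(\Phi)$ is obtained by applying $q$ to each weight of $\Phi$, and
$$\mathcal E_b(f,\Phi):=\sup_{q\in\mathcal Q_b}\|f-R(q(\Phi))\|_\infty .$$

The condition $q(0)=0$ says that absent connections remain absent.

Section 2 contains the lower bounds. Sections 3, 4, and 5 develop the three technical contributions, and Section 6 combines them. The longer proofs and two auxiliary lemmata are in the appendices.

## 2 Two Lower Bounds

Rounding to the nearest point of $2^{-b}\mathbb Z$ belongs to $\mathcal Q_b$ and takes values in $\mathbb Q^1_b$. Lower bounds for this one quantizer therefore apply to $\mathcal E_b$. The following is the argument of [1, Section 2] for general $d$ and $s$.

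**Proposition 2.1.** *There is $c>0$ such that, for $W\ge d$, $2\le L\le W^\nu$, and $b\in\mathbb N$,*
$$
\mathcal A_\infty\bigl(H^s,\mathcal R_{\mathbb Q_b^1}(W,L)\bigr)\ge c\max\bigl\{2^{-Lb},(W^2Lb)^{-s/d},(W^2L^2\log W)^{-s/d}\bigr\}.
$$

*Proof.* At $x=0$ every realization takes a value in $2^{-Lb}\mathbb Z$. The constant target $2^{-Lb-1}$ gives the first term.

Divide the cube into $m^d$ equal subcubes. Using scaled smooth bumps, every sign pattern at their centers is attained by some $f\in H^s$ with values $\pm c_0m^{-s}$. A family $\mathcal G$ with minimax error below $c_0m^{-s}$ thus shatters the centers, so that
$$
\mathcal A_\infty(H^s,\mathcal G)\ge c\,(1+\operatorname{VCdim}\mathcal G)^{-s/d}\ge c\,(1+\log|\mathcal G|)^{-s/d}.\tag{2}
$$
The second term follows from $\log|\mathcal R_{\mathbb A}(W,L)|\le5W^2L\log|\mathbb A|$ [1, Proposition 2.4]. For the third, all networks in question embed in one architecture with $L$ layers and $P=O(W^2L)$ parameters, whose VC dimension is $O(PL\log P)$ by [11]. ∎

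The second bound shows that the same quantizer must act on all layers.

**Proposition 2.2.** *Let $f\equiv1$, and suppose that each layer may be quantized by its own element of $\mathcal Q_b$. Then every network with weights in $[-1,1]$ has worst-case error at least $2^{-b-1}$.*

*Proof.* Put $\delta=2^{-b-1}$ and $y=R(\Phi)(0)$. Apply $t\mapsto(1\pm\delta)t$ to the last layer and the identity to the others. If $y\ge1$, then $(1+\delta)y\ge1+\delta$. Otherwise $(1-\delta)y\le1-\delta$. ∎

## 3 A Progressive and Noise-Tolerant Construction

Let $w$ and $\ell$ be sufficiently large powers of two with $\ell\le w^{\nu+1}$. We will build networks of width $O(w)$ and depth $O(\ell)$. A quantity is called *polynomial* if its modulus is at most $w^{O(1)}$. Put
$$\varepsilon_b:=\bigl(w^2\ell\min\{b,\ell\log w\}\bigr)^{-s/d},$$
and fix a constant $p\in\mathbb N$ such that $w^{-p}\le\varepsilon_b$ for all $b$.

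For $q\in\mathcal Q_b$, define the gain $\lambda:=q(1)$ and the mismatch $\theta:=-q(-1)/\lambda$. Then
$$
\tfrac34\le\lambda\le\tfrac54,\qquad \tfrac35\le\theta\le\tfrac53,\qquad |1-\theta|\le\tfrac43\,2^{-b}\le2^{-b/2}.\tag{3}
$$

**Definition 3.1.** A *module* $\Psi$ is a sequence of matrices with entries in $\{-1\}\cup[0,1]$, acting on nonnegative vectors. Its *actual map* $\Psi^q$ is the composition of the maps $y\mapsto\rho(\lambda^{-1}q(A)y)$ over its matrices $A$. Its *ideal map* $\overline\Psi{}^q$ is defined in the same way, except that entries $-1$ remain $-1$ instead of becoming $-\theta$. A module is *ternary* if its entries lie in $\{-1,0,1\}$.

Both maps are positively homogeneous. The ideal map of a ternary module does not depend on $q$, and the two maps coincide if all entries are 0 or 1. In particular, values can be carried through any number of layers exactly. We do this without further mention to align parallel modules.

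**Definition 3.2.** A *block* consists of a polynomial integer $K\ge1$ and a module $\Psi$ of depth $O(1)$ and width $O(w)$ with $O(\log w)$ inputs and outputs. It acts on a vector $y$ of nonnegative *registers* by
$$F^q(y)=K^{-1}\overline\Psi{}^q(1,y).$$
A *program* is a sequence $F_1,\dots,F_N$ of $N=O(\ell)$ blocks. A *$\delta$-run* from $y_0$ under $q$ is a sequence of nonnegative vectors $y_1,\dots,y_N$ with
$$\|y_i-F_i^q(y_{i-1})\|_\infty\le\delta.$$
The program is *bounded* if all registers are polynomial in every 1-run from a polynomial input, uniformly in $q$.

**Proposition 3.3.** *There is a constant $r$ such that, for every $f\in H^s$, some bounded program has the following property. For all $b\in\mathbb N$, $q\in\mathcal Q_b$, and $x\in[0,1]^d$, every $2^{-b}w^{-r}$-run from $x$ under $q$ ends in a single register $v$ with*
$$|v-1-f(x)|=O(\varepsilon_b).$$

*Proof.* See Appendix A. ∎

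This already handles unstructured perturbations at moderate precision.

**Corollary 3.4.** *There is a constant $C$ such that, for every $f\in H^s$, some network in $\mathcal N(O(w),O(\ell),1)$ has the following property. For all $b\ge C\log w$, its error remains $O(\varepsilon_b)$ when each weight, zeros included, is changed arbitrarily by at most $2^{-b}$.*

*Proof.* Implement each block literally, with a bias supplying the constant input and one further layer of weights $K^{-1}$. A final layer subtracts 1. A block has depth $O(1)$ and width $O(w)$, so on polynomial inputs the perturbation changes its output by $2^{-b}w^{O(1)}$. For large $C$, induction over the blocks shows that the perturbed network performs a $2^{-b/2}w^{-r}$-run under the identity quantizer. Apply Proposition 3.3 with precision $\lfloor b/2\rfloor$. The last layer contributes $O(2^{-b})=O(w^{-p})$. ∎

By Proposition 2.2, the condition $b\gtrsim\log w$ is necessary in this corollary. To go below it, we must use the fact that equal weights are quantized equally.

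## 4 Mismatch Cancellation

We first approximate multiplication by the unknown number $1/\theta$. By homogeneity, the actual map of a module with one input and one output has the form $y\mapsto gy$. We call the module a *$(K,\eta)$-reciprocal* if $|1-\theta g/K|\le\eta\le1$.

**Lemma 4.1.** *There are ternary modules, independent of $b$ and $q$, with the following properties for all $b\in\mathbb N$ and $q\in\mathcal Q_b$.*

1. *For each constant $r$, there is a $(K,2^{-b}w^{-r})$-reciprocal of depth $O(1)$ and width $O(\sqrt w)$, where $K$ is a fixed polynomial integer.*
2. *For each power of two $k$, there is a $(1,2^{-bk/2})$-reciprocal of depth $2k-1$ and width $1+2\log k$.*

*Proof.* Given a $(K,\eta)$-reciprocal, run it alongside a module with entries 0 and 1 that produces two copies of $Ky$ (Lemma C.1). Form $\rho(2Ky-\theta gy)$ in one layer, and run the reciprocal again. The new multiplier $g'=g(2K-\theta g)$ satisfies
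$$1-\theta g'/K^2=(1-\theta g/K)^2.$$
This Newton step therefore yields a $(K^2,\eta^2)$-reciprocal. Starting from a single identity layer and using (3), we obtain the second claim after $\log k$ steps.

For the first claim, let $V=\lceil\sqrt w\rceil$. Make $3V$ copies of the input, and use two more ternary layers to obtain the multiplier
$$g=\sum_{|i|\le2V}\rho(V-\theta|i|)=\theta\sum_{i\in\mathbb Z}\rho(V/\theta-|i|).$$
If $t\ge0$ has fractional part $\omega$, then $\sum_{i\in\mathbb Z}\rho(t-|i|)=t^2+\omega(1-\omega)$. For $t=V/\theta$ we have $\omega(1-\omega)\le|t-V|$. Hence
$$|1-\theta g/V^2|\le\theta|1-\theta|/V\le2^{-b}w^{-1/4}.$$
A constant number of Newton steps completes the proof. ∎

We cannot afford a reciprocal at every neuron of a wide layer. The next lemma uses reciprocals only at the inputs.

**Lemma 4.2.** *Let $\Psi$ be a module of depth $D$ and width $U$, and let a $(K,\eta)$-reciprocal from Lemma 4.1 be given. There is a module $\widehat\Psi$, independent of $q$, with*
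$$\bigl\|K^{-D}\widehat\Psi^q(y)-\overline\Psi{}^q(y)\bigr\|_\infty\le(8U)^D\eta\,\|y\|_\infty .$$
*It consists of $D+1$ parallel chains per input, each made of $D$ reciprocals or multiplications by $K$, followed by $D$ layers of width at most $DU$. The statement also holds with the last ReLU omitted from both modules.*

*Proof.* The chains compute $y^{(j)}=K^{D-j}g^jy$ for $0\le j\le D$. By (3),
$$\|K^{-D}y^{(j)}-\theta^{-j}y\|_\infty\le(5/3)^D\bigl((1+\eta)^D-1\bigr)\|y\|_\infty\le4^D\eta\|y\|_\infty .$$
Write a matrix of $\Psi$ as $A^+-A^-$, where $A^-$ marks the entries $-1$, and put $B=\lambda^{-1}q(A^+)$. In $\widehat\Psi$, copy $j$ of this layer receives weights $A^+$ from copy $j$ and weights $-A^-$ from copy $j+1$ of the preceding layer. Its actual map is
$$y^{(j)}\ \longleftarrow\ \rho\bigl(By^{(j)}-\theta A^-y^{(j+1)}\bigr).$$
If $y^{(j)}=\theta^{-j}y$ for all $j$, the right-hand side equals $\theta^{-j}\rho(By-A^-y)$. The ideal layer is thus executed exactly, at the expense of one copy. After $D$ layers, copy 0 holds $\overline\Psi{}^q(y)$. Each layer is $2U$-Lipschitz in the maximum norm, which gives the stated bound for the true chain outputs. ∎

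**Proposition 4.3.** *For every bounded program and constant $r$, there are a module $\Theta$ of width $O(w)$ and depth $O(\ell)$ and an integer $G\ge1$ with the following property. For all $b\in\mathbb N$, $q\in\mathcal Q_b$, and inputs $y_0$ obeying a given polynomial bound,*
$$\Theta^q(1,y_0)=G\cdot(1,y_N),$$
*where $y_N$ is the end of a $2^{-b}w^{-r}$-run from $y_0$ under $q$.*

*Proof.* Apply Lemma 4.2 to each block $(K_i,\Psi_i)$, using a $(K,2^{-b}w^{-r'})$-reciprocal. In parallel, multiply the constant input exactly by $K^{D_i}K_i$, where $D_i$ is the depth of $\Psi_i$. This takes depth $O(1)$ and width $O(\sqrt w\log w+w)$ per block.

Concatenate these modules, and let $y_i$ be the register outputs of the $i$-th one divided by its constant output. By homogeneity,
$$\|y_i-F_i^q(y_{i-1})\|_\infty\le w^{O(1)}\,2^{-b}w^{-r'}\,\|(1,y_{i-1})\|_\infty ,$$
where the exponent $O(1)$ does not depend on $r'$. Since the program is bounded, a sufficiently large constant $r'$ gives the claim by induction on $i$. ∎

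## 5 Self-Calibration

Proposition 4.3 delivers the answer only as a ratio of two activations of unknown size. To convert it into an output, we need a small unit. No fixed small weight can supply one, since it might be rounded to zero. The next module selects among the weights $1/M,2/M,\dots,1$.

**Lemma 5.1.** *For integers $k\ge1$ and $M\ge8$ there is a module of depth $k+4$ and width $M+1$ whose actual map, for every $b\in\mathbb N$ and $q\in\mathcal Q_b$, is $y\mapsto\tau y$ with*
$$\tau\ge(2M)^{-k},\qquad \lambda^k\tau\le2^{-bk/2}+M(30/M)^k .$$

*Proof.* For $1\le j\le M$, put
$$\mu_j=\rho\bigl(q(j/M)/\lambda\bigr),\qquad e_j=\rho(M\mu_j-\theta),\qquad \chi_j=\rho\Bigl(1-\theta\sum_{i<j}e_i\Bigr).$$
The first layer makes $M+1$ copies of $y$. The second computes $y$ and all $e_jy$, and the third computes all $\chi_jy$. Channel $j$ then passes through $k$ layers of weight $j/M$, and the last layer adds the channels. Thus $\tau=\sum_j\chi_j\mu_j^k$.

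Since $\mu_M=1$, there is a first $j$ with $e_j>0$. It has $\chi_j=1$ and $\mu_j>\theta/M$, which proves the lower bound.

Call $j$ large if $M\mu_j\ge4$. Then $\theta e_j\ge\theta(4-\theta)\ge1$, so $\chi_i=0$ for all $i>j$. The index $j_0=\lceil2^{-b-1}M\rceil+5\le M$ is large, because $q(j_0/M)\ge5/M$. The first large index $j$ therefore satisfies
$$\lambda\mu_j\le j_0/M+2^{-b-1}\le2^{-b}+6/M\le\max\{2^{-b/2},30/M\}.$$
All earlier indices $i$ have $\lambda\mu_i\le5/M$. Summing gives the upper bound. ∎

The factor $\tau$ is unknown to the designer, but it is the same in every copy of the module. One copy near the input can thus measure what another copy near the output will do. The gain $\lambda$ can be measured by comparing biases injected in different layers.

**Proposition 5.2.** *For every $f\in H^s$ there is $\Phi\in\mathcal N(O(w),O(\ell),1)$ such that*
$$\mathcal E_b(f,\Phi)=O\bigl(2^{-b\ell/2}+\varepsilon_b\bigr)\qquad\text{for all }b\in\mathbb N.$$

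*Proof.* See Appendix B. ∎

## 6 The Three Regimes for an Unknown Quantizer

**Theorem 6.1.** *There are constants $c,C,D_0>0$, depending only on $d,s,\nu$, with the following property. Let $W,L\ge D_0$ and $L\le W^\nu$. For every $f\in H^s$ there is a network $\Phi\in\mathcal N(W,L,1)$ such that, simultaneously for all $b\in\mathbb N$,*
$$
\mathcal E_b(f,\Phi)\le C\max\bigl\{2^{-cLb},\ (W^2Lb)^{-s/d},\ (W^2L^2\log W)^{-s/d}\bigr\}.
$$

*Proof.* Let $C_0w$ and $C_0\ell$ bound the width and depth in Proposition 5.2. Choose the largest powers of two with $C_0w\le W$ and $C_0\ell\le L$. For large $D_0$, both are sufficiently large, and $\ell\le(2C_0w)^\nu\le w^{\nu+1}$. ∎

Together with Proposition 2.1, this gives the following worst-case behavior over $f$, for a suitable constant $E_0$.

1. *Under-quantization*, $b<E_0\log(W)/L$. The error lies between constant multiples of $2^{-Lb}$ and $2^{-c'Lb}$, for some $c'>0$.
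2. *Proper quantization*, $E_0\log(W)/L\le b\le L\log W$. The error is of order $(W^2Lb)^{-s/d}$.
3. *Over-quantization*, $b>L\log W$. The error is of order $(W^2L^2\log W)^{-s/d}$.

With separate quantizers for the layers, Proposition 2.2 and Corollary 3.4 place the start of the proper-quantization regime at $b\asymp\log W$. Sharing the quantizer lowers this threshold by a factor of order $L$. Knowing in advance that it is base-2 rounding gains no more than a further constant factor.

**Corollary 6.2.** *Let $W,L$ be as in Theorem 6.1.*

1. *Let $\mathbb A$ be a finite set containing $0$ such that every point of $[-1,1]$ is within $2^{-b-1}$ of $\mathbb A$. Then $\mathcal A_\infty(H^s,\mathcal R_{\mathbb A}(W,L))$ is at most the right-hand side of (1). If also $\log|\mathbb A|=O(b)$, then in the proper-quantization regime $\log|\mathcal R_{\mathbb A}(W,L)|$ is within a constant factor of the number of bits that any code needs for this error.*
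2. *For every $b$, truncating the weights of the network in Theorem 6.1 after $b+1$ fractional binary digits gives error at most the right-hand side of (1).*

*Proof.* Nearest-point rounding to $\mathbb A$ and truncation both belong to $\mathcal Q_b$. Memory optimality follows from (2) and $\log|\mathcal R_{\mathbb A}(W,L)|=O(W^2Lb)$. ∎

No arithmetic structure is required of $\mathbb A$. We do not know whether the condition $q(0)=0$ can be dropped when $b$ is much smaller than $\log W$.

## Appendix A. Proof of Proposition 3.3

### A.1 A multiscale expansion with binary coefficients

For $x\in[0,1)^d$, let $I_j(x)$ be the half-open dyadic cube of level $j$, that is, of side $2^{-j}$, containing $x$. Let $\xi_j(x)$ be the vector of fractional parts of $2^jx$.

**Lemma A.1.** *There is a list $\pi_1,\dots,\pi_E$ of signed monomials, depending only on $d$ and $s$, such that every $f\in H^s$ admits bits $c_e(I)\in\{0,1\}$ with*
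$$
f(x)=\sum_{j=0}^{m}2^{-js}\sum_{e=1}^Ec_e(I_j(x))\,\pi_e(\xi_j(x))+O(2^{-ms})\tag{4}
$$
*for all $m\ge0$ and $x\in[0,1)^d$.*

*Proof.* For a cube $I$ of level $j$, let $P_I$ be the Taylor polynomial of degree $\lceil s\rceil-1$ at its lower corner. Then $|f-P_I|=O(2^{-js})$ on $I$. We construct polynomials $S_I$ whose coefficients, in the variable $\xi_j$, are within $2^{-js}$ of those of $P_I$.

Let $S$ be the polynomial of the parent cube, with $S=0$ when $j=0$. Then $|P_I-S|=O(2^{-js})$ on $I$. By equivalence of norms, the coefficients of $P_I-S$ in $\xi_j$ are $O(2^{-js})$. Round them to integer multiples of $2^{-js}$ and add the result to $S$ to obtain $S_I$. The integers that occur are bounded by a constant independent of $j$. List each monomial that many times with each sign. ∎

### A.2 The program

Let $J$ and $T$ be the largest integers with
$$2^{Jd}\le w^2\ell,\qquad 2^{Td}\le\ell\log w .$$
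The program evaluates (4) with $m=J+T$. It does not depend on $r$. We analyze a $\delta$-run with $\delta=2^{-b}w^{-r}$ and choose $r$ last. Registers needed later are carried along, which changes them by $O(\ell\delta)$. We use freely that the small networks of Appendix C are blocks.

**Step 1: Addresses.** Choose $n=O(\log w)$ with $n\ge J+T$ and $2^{-n\min\{s,1\}}\le w^{-p}$. For each $\iota\in\{0,\dots,2d\}$ and each coordinate $x_i$, apply Lemma C.2 with
$$z=(2^n-2)x_i+\iota2^{-d-1},\qquad\tau=1,\qquad u=2^{-d-2},$$
and divide the outputs by $u$. Modulo 1, distinct shifts are at least $2u$ apart. Each coordinate therefore falls into a transition interval for at most one $\iota$.

At least $d+1$ values of $\iota$ avoid all transition intervals, and we call them good. For a good $\iota$, the registers hold, up to $\delta$, the binary digits of a point $x'\in[0,1)^d$ with $\|x-x'\|_\infty\le4\cdot2^{-n}$. In particular, $|f(x)-f(x')|=O(w^{-p})$. We call these digits the address bits. The following steps are performed for all $\iota$ in parallel and analyzed for a good one.

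**Step 2: Tables.** Consider a table indexed by some of the address bits, with $S\le w^2\ell$ entries $a\in\{0,1\}\cup[\frac14,\frac12]$. Each entry satisfies $\hat a:=q(a)/\lambda\in[0,1]$.

Split the index into three bit strings $(i,i',i'')$, where $i''$ takes $\min\{S,\ell\}$ values and $i,i'$ take $O(1+\sqrt{S/\ell})$ values each. Let $\Delta(i)$ be the Hamming distance from $i$ to the corresponding address bits. It is computed as a sum of registers $y$ and complements $\rho(1-y)$. Block $i''$ adds
$$
\sum_i\rho\Bigl(\sum_{i'}\hat a(i,i',i'')\,\rho\bigl(1-\Delta(i')-\Delta(i'')\bigr)-\Delta(i)\Bigr)\tag{5}
$$
to an accumulator that starts at zero. This is the ideal map of a module whose weights are $0$, $\pm1$, and the table entries.

For exact address bits, (5) equals the addressed $\hat a$ if $i''$ matches the address, and zero otherwise. Its Lipschitz constant in the address bits is polynomial. After $\ell$ blocks, the accumulator is therefore within $\delta w^{O(1)}$ of the addressed $\hat a$.

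For each $e$ and $j\le J$, we use one table for the bits $c_e(I)$ of level $j$. For these entries $\hat a=a$. For each $e$ we use one more table, indexed by the cubes $I$ of level $J$, with entries $a_e(I)$ specified in Step 3. The tables share the address bits and run in parallel, in total width
$$O\Bigl(\log w+\sum_{j\le J}\sqrt{2^{jd}/\ell}\Bigr)=O(w).$$

**Step 3: Fine levels.** Fix $e$ and a cube $I$ of level $J$. For $1\le t\le T$, a subcube of level $J+t$ is specified by $td$ further address bits. Prefix these by a 1 to give the subcube a number $m\in[2^{td},2^{td+1})$. Define the 3-Lipschitz functions
$$\varphi(y)=\min\{1,\rho(3\min\{y,1-y\})\},\qquad\sigma(y)=\min\{1,\rho(3y-1)\}.$$
The function $\sigma$ equals 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$, and $\varphi$ maps both intervals onto $[0,1]$. Taking successive preimages, we find $y^*\in[0,1]$ such that $\sigma(\varphi^m(y^*))$ is the bit $c_e$ of subcube $m$, for every numbered subcube. Here $\varphi^m$ is the $m$-th iterate. Store $a=a_e(I):=(1+y^*)/4$. Since
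$$|\hat a-a|\le\lambda^{-1}\bigl(|q(a)-a|+a|1-\lambda|\bigr)\le2^{-b},$$
one block turns the result of Step 2 into a register $y$ with $|y-y^*|\le5\cdot2^{-b}$, provided $r$ is large.

Let $n_0=\lfloor\frac14\log w\rfloor$. Decoding block $k=0,1,\dots$ replaces $y$ by $\varphi^{n_0}(y)$. For each $0\le i<n_0$ such that $m=kn_0+i$ numbers a subcube of level $J+t$, it also adds
$$\rho\bigl(\sigma(\varphi^i(y))-\Delta(m)\bigr)$$
to an accumulator for level $J+t$. Here $\Delta(m)$ compares the last $td$ bits of $m$ with the address.

The iterates involved have $O(3^{n_0})=O(w^{2/5})$ affine pieces with polynomial integer coefficients. Each is its first piece plus a signed sum of ReLUs of differences of adjacent pieces. The decoding blocks are thus small networks, and $O(2^{Td}/n_0)=O(\ell)$ of them suffice.

After $k$ blocks, $y$ is within $3^{kn_0}\cdot6\cdot2^{-b}$ of $\varphi^{kn_0}(y^*)$. Since $0\le\sigma\le1$, the terms with a wrong address contribute $\delta w^{O(1)}$, whatever the value of $y$. The accumulator for level $J+t$ therefore differs from $c_e(I_{J+t}(x'))$ by at most
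$$
\min\bigl\{1,\ 6\cdot9^{2^{td}}2^{-b}\bigr\}+\delta w^{O(1)}.\tag{6}
$$
For $2^{td}\le b/8$, the minimum is at most $6\cdot2^{-b/2}$. Bounding it by 1 for the remaining $t$ gives
$$
\sum_{t\ge1}2^{-ts}\min\bigl\{1,6\cdot9^{2^{td}}2^{-b}\bigr\}=O(b^{-s/d}).\tag{7}
$$

**Step 4: Summation.** The coordinates of $\xi_j(x')$ are dyadic linear combinations of address bits. The sum in (4) has $O(\log w)$ terms, each a product of $O(1)$ factors. Round the constants $2^{-js}$ to $O(\log w)$ digits and use the approximate products of Lemma C.2. One small network then evaluates 1 plus this sum, with the register values in place of the bits, to within $O(w^{-p})$. Taking the positive part does no harm, since $1+f\ge0$. By (4), (6), and (7), the result for a good $\iota$ differs from $1+f(x)$ by
$$O\bigl(2^{-(J+T)s}+2^{-Js}b^{-s/d}+w^{-p}\bigr)+\delta w^{O(1)}.$$
This is $O(\varepsilon_b)$ for a large constant $r$. A last block takes the median $v$ of the $2d+1$ results. A majority of them are good, so $v$ obeys the same bound.

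Finally, the program is bounded. For arbitrary nonnegative registers, a table or decoding block increases an accumulator by at most a fixed polynomial amount, and $\varphi$ takes values in $[0,1]$. There are only $O(1)$ other blocks, and each maps polynomial inputs to polynomial outputs. ∎

## Appendix B. Proof of Proposition 5.2

**Step 1: The output module.** Let $k_0$ be the largest power of two not exceeding $\min\{\ell,4p\log w\}$. Then
$$2^{-bk_0/2}\le2^{-b\ell/2}+w^{-p}.\tag{8}$$
On nonnegative inputs, $\operatorname{med}(y_1,y_2,y_3)-\operatorname{med}(y_4,y_5,y_6)$ is the ideal map of a fixed ternary module with its last ReLU omitted. Apply Lemma 4.2 with the second reciprocal of Lemma 4.1, for $k=k_0$. This gives a *median module* whose actual map has error $O(2^{-bk_0/2})\|y\|_\infty$. Its depth is at most $C_1k_0$ for an absolute constant $C_1\in\mathbb N$. Put
$$k=2C_1k_0,\qquad M=\lceil3600\,w^{2p/k}\rceil,\qquad n=\bigl\lceil\log\bigl(w(4M)^k\bigr)\bigr\rceil .$$
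Since $2p\le k=O(\log w)$, we have $M=O(w)$ and $n=O(\log w)$.

The output module $\Omega$ takes six groups $(y_j)_{j<n}$ of inputs. For each group it forms $\sum_j2^jy_j$ exactly by Lemma C.1 and multiplies the sum by $\tau$ using Lemma 5.1. It then applies the median module to the six results. Its width is $O(w)$, and its depth $D$ satisfies $k+4\le D\le3k/2+O(1)$. Define
$$\kappa:=\lambda^{-D-1},\qquad h:=\tau/\kappa=\lambda^{D+1}\tau .$$
We have $(5/4)^{k/2}\le2^{k/6}$ and $M(60/M)^k\le(3600/M)^{k/2}\le w^{-p}$. Lemma 5.1 therefore gives
$$
h=O(2^{k/6})\,\lambda^k\tau=O\bigl(2^{-bk/3}+w^{-p}\bigr)=O\bigl(2^{-bk_0/2}+w^{-p}\bigr).\tag{9}
$$
Its lower bound, together with $(4/3)^{3k/2}\le2^k$, gives
$$\tau\ge w2^{-n},\qquad h^{-1}=O(2^n/w).\tag{10}$$
Both $\kappa$ and $\tau=h\kappa$ are polynomial.

**Step 2: Measurement.** We now describe $\Phi$ from its input onward. The *normalized value* of a neuron in layer $l$ of $q(\Phi)$ is its activation divided by $\lambda^l$. Across layers without biases, normalized values evolve by the actual maps of Definition 3.1. A bias 1 in layer $l$ contributes $\lambda^{1-l}$.

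The first layer copies $x$ and has one further neuron with bias 1. Its normalized values are $(1,x)$. The next $D+1$ layers carry these values and apply the module of Lemma 5.1 to the constant. Layer $D+2$ also contains a neuron with bias 1 and no inputs. The normalized values in that layer are exactly $(1,x,\tau,\kappa)$.

**Step 3: Computation.** Take the program of Proposition 3.3, carrying $\tau$ and $\kappa$ along. Let $v_+=v$ be its result and put $v_-=1$. We append two blocks.

The first computes $z_+\approx v\kappa$ to accuracy $2^{-2n}$ and sets $z_-=\kappa$. The second applies Lemma C.2 to the six triples
$$(z_\pm+\iota\tau/4,\ \tau,\ 2^{-n}),\qquad\iota\in\{0,1,2\},$$
and outputs all the numbers $\beta_j$ and $1-\beta_j$.

The extended program is bounded. Append to the network its module from Proposition 4.3, with a large constant $r$. In the resulting run,
$$|v-1-f(x)|=O(\varepsilon_b),\tag{11}$$
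and the registers $\tilde z_\pm,\tilde\tau$ entering the last block are within $2^{1-2n}$ of $v_\pm\kappa$ and $\tau$. By (10), the six arguments $t_{\pm,\iota}=\tilde z_\pm/\tilde\tau+\iota/4$ satisfy
$$|t_{\pm,\iota}-v_\pm/h|\le2,\qquad 0\le t_{\pm,\iota}\le2^n-1 .\tag{12}$$
The transition intervals have length $2^{-n}/\tilde\tau<1/4$. For each sign, at least two of the three arguments avoid them, and for these all $\beta_j$ are 0 or 1.

**Step 4: Regeneration.** For each of the $6n$ numbers $\beta=\beta_j(t_{\pm,\iota})$, the network now holds normalized values $Gy$ and $Gy'$, where $G\ge1$ and $y,y'$ are within $1/8$ of $\beta$ and $1-\beta$.

Keeping two copies of a value lets us double it in each further layer. Since $2\lambda\ge3/2$, we can use $O(\ell)$ such layers to increase $G$ until $G\ge\frac52\lambda^{1-l}$, where $l-2$ is the index of the last of them. Layers $l-1$ and $l$, the latter with bias 1, then compute
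$$\rho\bigl(\lambda^{1-l}-\theta G\,\rho(y'-\theta y)\bigr)=:\lambda^{1-l}\beta^* .$$
Always $\beta^*\in[0,1]$. If $\beta=1$, then $y'-\theta y<0$ and $\beta^*=1$. If $\beta=0$, then $y'-\theta y\ge2/3$ and $\beta^*=0$. Binary digits are thus restored exactly, and the factor $G$ has disappeared.

**Step 5: Output.** Append $\Omega$. Let $S_{\pm,\iota}=\sum_j2^j\beta_j^*$ be the six sums it forms. By homogeneity,
$$
R(q(\Phi))(x)=\lambda^{D+1}\Omega^q(\beta^*)=h\bigl(\operatorname{med}_\iota S_{+,\iota}-\operatorname{med}_\iota S_{-,\iota}\bigr)+O(2^{-bk_0/2})\,h\max_{\pm,\iota}S_{\pm,\iota}.
$$
By (12) and (13) below, for each sign at least two of the sums are within 3 of $v_\pm/h$, and hence so is their median. For all six arguments $t$, we have $\beta_j^*=\beta_j=0$ whenever $2^j>t+1$. Every sum is therefore at most $2(t+1)$, and $h\max S_{\pm,\iota}=O(1)$. It follows that
$$R(q(\Phi))(x)=v-1+O\bigl(h+2^{-bk_0/2}\bigr).$$
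The error bound now follows from (8), (9), and (11).

The network has width $O(w)$, depth $O(\ell)$, and weights in $[-1,1]$. None of its weights was chosen with reference to $b$ or $q$. ∎

## Appendix C. Auxiliary Results

A ReLU network, with biases allowed and $\rho$ applied to its outputs, is called *small* if it has depth $O(1)$, width $O(\sqrt w)$, $O(\log w)$ nonnegative inputs and outputs, and weights in $\mathbb Q_n^n$ for some $n=O(\log w)$.

**Lemma C.1.** *Let $A$ be an $m'\times m$ integer matrix with polynomial entries. Then $y\mapsto\rho(Ay)$ is the ideal map of a ternary module of depth $O(1)$ and width $O(m\sqrt w+m')$. If $A\ge0$, the module has entries 0 and 1 only. Moreover, every small network is realized by a ternary block.*

*Proof.* With $V=\lceil\sqrt w\rceil$, write $A=\sum_{i\le O(1)}V^iA_i$, where the entries of $A_i$ are integers of modulus below $V$ with the signs of those of $A$. Adding $V$ copies of a value multiplies it by $V$. Hence $O(1)$ layers with entries 0 and 1 produce $V$ copies of every $V^iy_j$, and one ternary layer then forms $\rho(Ay)$.

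In a small network, treat the biases as weights on a neuron that carries the constant input, and multiply every matrix by $2^n$. The matrices become integral, and the output is multiplied by a polynomial integer $K$. Apply the first claim to each layer. ∎

For $0<\gamma\le1$, call the open intervals of length $\gamma$ centered at the half-integers *transition intervals*. For $t\ge0$ outside them, let $\beta_j(t)$ be the coefficient of $2^j$ in the binary expansion of the integer nearest to $t$. Extend $\beta_j$ affinely across each transition interval. The vector $(\beta_j(t))_j$ is then a convex combination of the digit vectors of $\lfloor t\rfloor$ and $\lceil t\rceil$. Consequently, for $0\le t\le2^n-1$,
$$
\Bigl|\sum_{j<n}2^j\beta_j(t)-t\Bigr|\le1,\qquad \beta_j(t)=0\ \text{ if }2^j>t+1.\tag{13}
$$
The next lemma uses composed triangle waves, as in [16].

**Lemma C.2.** *Let $n=O(\log w)$. A small network of width $O(w^{1/4})$ computes*
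$$(z,\tau,u)\mapsto\bigl(u\,\beta_j(z/\tau)\bigr)_{0\le j<n},\qquad\text{with }\gamma=u/\tau,$$
*for all $0<u\le\tau$ and $0\le z\le(2^n-1)\tau$, and returns zero for $u=0$. For every constant $r$, a small network of width $O(w^{1/4})$ multiplies two nonnegative polynomial numbers with error at most $w^{-r}$.*

*Proof.* Let $\Lambda_j(t)=\operatorname{dist}(t,2^{j+1}\mathbb Z)$. The function $\Lambda_j(t)-\Lambda_j(t+1)$ is affine between consecutive integers. At an integer it equals $1$ if digit $j$ is 1 and $-1$ otherwise. With $t=z/\tau$, it follows that
$$u\,\beta_j(t)=\tfrac12\Bigl(u+\max\bigl\{-u,\ \min\{u,\ \tau\Lambda_j(t)-\tau\Lambda_j(t+1)\}\bigr\}\Bigr).$$
We have $\Lambda_n(t)=t$ on $[0,2^n]$. For $j\le i$ we have $\Lambda_j=\Lambda_j\circ\Lambda_i$ and
$$\Lambda_j(t)=t+2\sum_{1\le m<2^{i-j}}(-1)^m\rho(t-m2^j),\qquad 0\le t\le2^i .$$
Given $\tau$ and $\tau\Lambda_i(t)$, one hidden layer of width $O(w^{1/4})$ thus yields $\tau\Lambda_j(t)$ for all $j\ge0$ with $i-\frac14\log w\le j\le i$. A constant number of such layers, applied to $z$ and to $z+\tau$, proves the first claim.

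For $y,u\in[0,2^m]$ with $m=O(\log w)$, take $z=2^{n-1}y$ and $\tau=2^m$. By (13), the number $2^{m+1-n}\sum_j2^ju\beta_j(z/\tau)$ is within $2^{2m+1-n}$ of $yu$. Choose $n=O(\log w)$ large enough. ∎
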